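\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Ei}{\mathbb{E}_i}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tow}{\operatorname{tow}}

\title{On the Tower-Type Cost of Global Convergence beyond Lazy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how wide a ReLU network with fixed random output weights must be for gradient flow (GF) to fit $n$ linearly independent inputs. When the output weights are large, polynomial width is known to suffice. We prove that in the feature-learning regime the worst-case answer is a \emph{tower of exponentials}. First, we construct an open set of nearly orthonormal inputs, with suitable labels, on which GF from the standard random initialization never fits the data unless the width exceeds a tower of height $\Omega(n/\log n)$. At any larger width, fitting takes a tower of time. Second, we prove that a tower always suffices: for every positive definite Gram matrix, all nonzero labels and every output scale, the loss converges to zero at a linear rate once the width exceeds an explicit tower. For well-conditioned data, the heights in the two bounds are polynomially related. The results apply to shallow networks and to partially-trained three-layer networks.
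\end{abstract}

\section{Introduction}
Two theories explain why gradient methods can train wide neural networks (NNs). The Neural Tangent Kernel analysis gives polynomial bounds on width and time \cite{jacot,du}, in a \emph{lazy} regime where the features hardly move \cite{lazy}. Mean-field (MF) theory lets the features move, but its general convergence results do not say how large the width must be \cite{cb,mmn,rv}.

Chen, Vanden-Eijnden and Bruna \cite{cvb} set out to obtain feature learning and non-asymptotic guarantees together. They train one hidden layer under the MF scaling, with output weights frozen at $\pm\hat c$. They prove linear-rate convergence at moderate width when the Gram matrix $G$ of the embedded inputs is positive definite and
\begin{equation}\label{eq:scale}
\hat c\ \ge\ \hat c_0\,\lambda_{\max}(G)/\lambda_{\min}(G).
\end{equation}
In their proof, $\hat c_0$ is proportional to the norm of the label vector, and so \eqref{eq:scale} limits how far the features have to move. The regime of smaller $\hat c$, where they must move far, is left open.

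One may expect that removing \eqref{eq:scale} costs a polynomial, or at worst an exponential, factor in the width. The task is easy, since a linear model fits the data, and for orthonormal inputs $O(\log n)$ neurons suffice at every scale. In this work we show that the cost is finite but exceeds any fixed number of iterated exponentials.

\subsection{Summary of main contributions}
We consider the model and initialization of \cite{cvb} with the ReLU activation. Let $\kappa$ be the condition number of $G$ and let $\Gamma=\|y\|/\min_u|y_u|$. We prove that:
\begin{enumerate}
\item There are training sets with $\kappa=1+o(1)$ and $\log\Gamma=O(n)$ on which, for every $\hat c\le1$, both the width and the training time must exceed a tower of exponentials of height $\Omega(n/\log n)$.
\item For every training set with $G\succ0$ and nonzero labels, and every $\hat c>0$, a tower of height $O(\kappa^{5/2}\log^3(2\Gamma))$ suffices for convergence at a linear rate.
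\end{enumerate}
Hence, for bounded $\kappa$, the worst-case height is $(\log\Gamma)^{\Theta(1)}$.

\subsection{Related works}
\paragraph{Global convergence with feature learning.}
The qualitative MF results of \cite{cb,ppp} use the full support of the initialization to find neurons that escape from a suboptimal limit. Our upper bound is a quantitative argument of this kind, and it does not assume that the flow converges. Ref.~\cite{cvb2} develops the infinite-width limit of the model in \cite{cvb}. With both layers trained, \cite{bpf} describes the dynamics on orthogonal inputs. Dana, Pillaud-Vivien and Bach \cite{dana} prove convergence with $O(\log n)$ neurons at any scale, provided that $G$ is within order $\min_u|y_u|/(\sqrt n\max_u|y_u|)$ of a diagonal matrix.

\paragraph{Obstructions to convergence.}
Small ReLU neurons align with a few directions early in training \cite{mbg}, and this can prevent interpolation at every width on strongly correlated data \cite{bf}; see also \cite{hs}. Our construction applies this alignment mechanism repeatedly, in a setting where a wide enough network does succeed. Ref.~\cite{we} proves slow rates for the population loss in high dimension, and \cite{ident} exhibits exponentially different width requirements behind identical MF predictions. The idea of chaining plateaus goes back at least to \cite{saddle}, where each saddle multiplies the waiting time by a constant. Here each plateau exponentiates it. We are not aware of an earlier tower-type lower bound on the width needed for training.

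\section{Problem setup}
\subsection{Model}
Let $\sigma(h)=h_+=\max(h,0)$. Given an embedding $\Phi=(\phi_1,\dots,\phi_D)$, the model is
\[
f(x)=\frac1m\sum_{i=1}^mc_i\,\sigma(h_i(x)),\qquad h_i(x)=\frac1{\sqrt D}\sum_{j=1}^DW_{ij}\phi_j(x).
\]
The choice $\Phi(x)=x$ gives a shallow NN. The choice $\phi_j(x)=\sigma_1(z_j^\top x/\sqrt d)$, with frozen standard Gaussian vectors $z_j$, gives a partially-trained three-layer (P-3L) NN.

\begin{assumption}\label{ass}
The $c_i$ are uniform on $\{\pm\hat c\}$ and are not trained. The initial $W_{ij}$ are standard Gaussian. All these variables are independent.
\end{assumption}

\subsection{Training with gradient flow}
For training data $(x_u,y_u)$, $u\in[n]$, write $f_u=f(x_u)$, $h_{iu}=h_i(x_u)$ and $G_{uv}=\Phi(x_u)^\top\Phi(x_v)/D$. We always have $G\succ0$. The residual is $\rho_u=y_u-f_u$ and the loss is $\Lc=\frac12\|\rho\|^2$. Neuron $i$ is \emph{active} on sample $u$ if $h_{iu}>0$. For the vectors $h_i\in\mathbb R^n$, the flow $\dot W=-m\nabla\Lc$ reads
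\begin{equation}\label{eq:gf}
\dot h_i=c_iG\alpha_i,\qquad \alpha_{iu}=\rho_us_{iu},\qquad s_{iu}\in\partial\sigma(h_{iu}).
\end{equation}
A \emph{GF trajectory} is an absolutely continuous solution of \eqref{eq:gf} that obeys two conventions. First, $s_{iu}\in\{0,1\}$ whenever $c_i\rho_u>0$, so fractional values of $\sigma'(0)$ are not used at a repelling kink. Second, a neuron that is inactive on every sample never moves again, as under the rule $\sigma'(0)=0$. Our theorems hold for all such trajectories, and Appendix~\ref{app:not} shows that they exist.

\section{Convergence analysis}
Let $\tow_0(x)=x$ and $\tow_{k+1}(x)=\exp(\tow_k(x))$.

\subsection{A tower is necessary}
\begin{theorem}[Lower bound]\label{thm:low}
There are absolute constants $n_0,c_0>0$ with the following property. For $n\ge n_0$ and $3\le k\le c_0n/\log n$, there are labels with $1\le|y_u|\le n^{34k}$ and a symmetric matrix $G^\star$, with unit diagonal and off-diagonal entries in $[-n^{-10},n^{-10}]$, such that the following holds. Suppose that Assumption~\ref{ass} is satisfied, $\max_{u,v}|G_{uv}-G^\star_{uv}|\le n^{-51}$ and $0<\hat c\le1$. Then for each width $m$, with probability at least $1-2^{-n/5}$, every GF trajectory satisfies
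\[
\Lc^t\ge1\qquad\text{for all }t\le\tow_k(n/10).
\]
If $m\le\tow_k(n/10)$, then on the same event $\Lc^t\ge1$ for all $t\ge0$.
\end{theorem}

By homogeneity, one may instead normalize $\|y\|=1$, take $\hat c\le n^{-35k}$, and ask for a loss below $n^{-70k}$. Thus a polynomially small scale and accuracy already force any fixed number of exponentials. On the same data, \cite{cvb} applies once $\hat c/\|y\|$ exceeds a constant.

The proof is in Appendix~\ref{app:low}, and we outline the mechanism here. The samples are arranged in $k$ levels with decreasing labels. Level $j$ has a \emph{bait}, which is positively correlated with all later samples, and a \emph{blocker}, which is negatively correlated with them. Consider a positive neuron that is active on some unfitted sample. It is drawn to the first unfitted bait, and from there to the blocker of the same level, which deactivates it on all later levels. If fitting this level takes time $T$, then only neurons of initial size polynomial in $T$ remain available to the next level. They form a fraction $e^{-\Omega(T)}$ of the network, so the next level takes time $e^{\Omega(T)}$.

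The main difficulty is that fitted samples keep small residuals. A residual of the wrong sign could reactivate far more neurons than this fraction. We therefore add a \emph{hub} sample with a negative label. It holds a constant fraction of the negative neurons against the kinks of the other samples, where they keep every such residual on the correct side of zero.

\subsubsection{Example: Shallow and P-3L networks}
For $d\ge n$, the matrix $G^\star$ is the Gram matrix of $n$ inputs, so Theorem~\ref{thm:low} applies to shallow NNs on an open set of inputs. For a P-3L NN, let $\sigma_1$ be $\tanh$, rescaled to have unit Gaussian second moment. On the sphere of radius $\sqrt d$, its limiting kernel is $\mathcal K(x^\top x'/d)$, where $\mathcal K$ is an odd increasing bijection of $[-1,1]$ with $\mathcal K'(0)>0$. The matrix with entries $\mathcal K^{-1}(G^\star_{uv})$ is diagonally dominant, and so it is realized by $n$ inputs. By Hoeffding's inequality, the theorem applies to them with high probability once $D\ge n^{104}$.

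\subsection{A tower is sufficient}
\begin{theorem}[Upper bound]\label{thm:up}
Suppose that Assumption~\ref{ass} is satisfied, $\lambda=\lambda_{\min}(G)>0$, and $y_{\min}=\min_u|y_u|>0$. For any $\hat c>0$ and $\delta\in(0,1)$, set
\[
\varsigma=\frac{\hat c\sqrt\lambda}{y_{\min}},\qquad B=n+\kappa+\Gamma+\varsigma+\frac1\varsigma+\frac1\delta,\qquad
M=\tow_{\lceil C\kappa^{5/2}\log^3(2\Gamma)\rceil}(B),
\]
where $C$ is an absolute constant. If $m\ge M$, then with probability at least $1-\delta$, every GF trajectory satisfies
\[
\Lc^t\le2\Lc^0\exp(-\hat c^2\lambda t/M)\qquad\text{for all }t\ge0.
\]
\end{theorem}

The proof is in Appendix~\ref{app:up}. At any time, the neurons far out in the Gaussian tail have barely changed direction. We show that some of them keep growing linearly until the loss has dropped by a definite factor. They cannot do so for longer than about the inverse of their mass, so each drop costs a bounded number of exponentiations.

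\subsubsection{Example: P-3L networks with $n>d$}
Let $\sigma_1$ be the ReLU and suppose that no two inputs are parallel. For large $D$, the matrix $G$ concentrates around a positive definite limit \cite[Section 3.2.1]{cvb}. Theorem~\ref{thm:up} then removes \eqref{eq:scale} in any input dimension.

\section{Conclusions and limitations}
With frozen output weights, GF on a wide enough ReLU network fits linearly independent data at every output scale, but the worst-case width and time are towers of exponentials. A useful non-asymptotic theory beyond \eqref{eq:scale} must therefore use more about the data than the spectrum of $G$, or must change the model.

The lower bound is a worst-case statement with labels of very different sizes. It uses the flat part of the ReLU, the Gaussian tails and the frozen output layer. It also uses negative entries of $G$, so it does not cover P-3L NNs with a ReLU first layer. We have not treated discrete steps or a trained output layer, and a polynomial gap remains between the two heights.

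\begin{thebibliography}{99}\small
\bibitem{bf} E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 2025.
\bibitem{bpf} E. Boursier, L. Pillaud-Vivien and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. \emph{NeurIPS}, 2022.
\bibitem{cvb} Z. Chen, E. Vanden-Eijnden and J. Bruna. On feature learning in neural networks with global convergence guarantees. \emph{ICLR}, 2022.
\bibitem{cvb2} Z. Chen, E. Vanden-Eijnden and J. Bruna. A functional-space mean-field theory of partially-trained three-layer neural networks. \emph{JMLR}, 2026.
\bibitem{cb} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{lazy} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
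\bibitem{dana} L. Dana, L. Pillaud-Vivien and F. Bach. Convergence of shallow ReLU networks on weakly interacting data. \emph{NeurIPS}, 2025.
\bibitem{saddle} S. Du, C. Jin, J. Lee, M. Jordan, B. P\'oczos and A. Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{hs} D. Holzm\"uller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. \emph{JMLR}, 2022.
\bibitem{ident} Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{mbg} H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
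\bibitem{mmn} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem{mm} L. Modica and S. Mortola. Un esempio di $\Gamma$-convergenza. \emph{Boll. Un. Mat. Ital. B}, 1977.
\bibitem{ppp} R. Petit, C. Poon and G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
\bibitem{rs} R. Rossi and G. Savar\'e. Gradient flows of non convex functionals in Hilbert spaces and applications. \emph{ESAIM: COCV}, 2006.
\bibitem{rv} G. Rotskoff and E. Vanden-Eijnden. Parameters as interacting particles: long time convergence and asymptotic error scaling of neural networks. \emph{NeurIPS}, 2018.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{we} S. Wojtowytsch and W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. \emph{IEEE Trans. Artif. Intell.}, 2020.
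\bibitem{young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 1936.
\end{thebibliography}

\appendix
\section{Additional notations and preliminaries}\label{app:not}
We write $\Ei$ for $\frac1m\sum_i$. The \emph{mass} of a set of neurons is its cardinality divided by $m$. A neuron is positive or negative according to $\varepsilon_i=\operatorname{sign}c_i$. Statements about derivatives hold for almost every time.

Replacing $h$ by $\hat ch$ and $t$ by $\hat c^2t$, we work with
\[
f=\Ei[\varepsilon_i(h_i)_+],\qquad \dot h_i=\varepsilon_iG\alpha_i,\qquad h_i(0)\sim N(0,\hat c^2G).
\]
Since $\dot h_{iu}=0$ almost everywhere on $\{h_{iu}=0\}$, the chain rule gives
\begin{equation}\label{eq:rho}
\dot\rho_u=-\Ei[\theta_{iu}(G\alpha_i)_u]\qquad\text{for any choice of }\theta_{iu}\in\partial\sigma(h_{iu}).
\end{equation}
Unless stated otherwise we choose $\theta_{iu}=\one_{h_{iu}\ge0}$, so that $\theta_{iu}\alpha_{iu}=\alpha_{iu}$. We put $\eta_u=\Ei s_{iu}$ and call $F_u=\eta_u|\rho_u|$ the \emph{flux} of sample $u$.

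\paragraph{Existence.} Let $\varphi$ be a nonnegative continuous function on a Euclidean space whose limiting subdifferential $\partial\varphi$ satisfies the chain rule along absolutely continuous curves. Then $\dot w\in-\partial\varphi(w)$ has a global solution from every initial point \cite{rs}. For $\Lc$, the chain rule holds as above. The $h_{iu}$ are independent coordinates because $G\succ0$, and there is no Fr\'echet subgradient at a concave kink. Hence limiting subgradients obey our first convention. To enforce the second, remove each neuron when it first becomes inactive on all samples, and restart the flow.

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Throughout, $n$ is large, and $O(\cdot)$ and $o(\cdot)$ are uniform in all other parameters.

\subsection{The training set}
Let $\beta=n^{-10}$, $\gamma=n^{-17}$ and $N=n-2k-1$. Name and order the samples as
\[
0,\ e_1,\dots,e_N,\ b_1,a_1,\ \dots,\ b_k,a_k.
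\]
Sample $0$ is the hub, the $b_j$ are the baits, and the $e_l$ and $a_j$ are the blockers. The hub and the $e_l$ form level $0$, and $\{b_j,a_j\}$ is level $j$. The letter $e$ denotes any $e_l$. For $u$ before $v$, set
\[
G^\star_{uv}=\begin{cases}
\beta&u=0,\\
-\gamma^2&u=e,\ v\text{ of level }0,\\
-\beta&u=e,\ v\text{ of positive level},\\
\gamma&u=b_j,\\
-\gamma&u=a_j.
\end{cases}
\]
Every entry of $G$ is $1+O(\gamma)$ times that of $G^\star$. No estimate below depends on these factors, and we omit them. Let $Y_k=4n^2/\gamma$, $Y_j=Y_{j+1}/\gamma^2$ for $1\le j<k$, and $Y_0=nY_1/\beta$. The labels are
\[
y_0=-n^2,\qquad y_e=Y_0,\qquad y_{b_j}=\gamma Y_j/4,\qquad y_{a_j}=Y_j.
\]
All of them have absolute value at least $n^2$. Put $E=2nY_0\le n^{34k}$, and choose $c_0$ so that $E^{200}\le2^{n/5}$.

\subsection{The initialization}
Let $r_i=\|h_i(0)\|_\infty/\hat c$, so that $\|h_i(0)\|_\infty\le r_i$. Let $\Bc_0$ consist of the neurons that have $r_i>n$ or are initially inactive on every $e$. Let $\Nc$ consist of the negative neurons outside $\Bc_0$ with $h_{i0}(0)\ge\hat c$. With probability at least $1-2^{-n/5}$, the following hold.
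\begin{itemize}
\item[(I1)] $\Ei[r_i\one_{r_i>r}]\le e^{-r^2/4}$ for all $r\ge n$.
\item[(I2)] $\Bc_0$ has mass at most $q_0:=2^{-n/5}$.
\item[(I3)] If $m\ge2^{n/5}$, then $\Nc$ has mass at least $1/20$. Also, for each $e$, the set $P_e$ of positive neurons outside $\Bc_0$ that are initially active on $e$ has mass at least $1/5$.
\end{itemize}
Indeed, (I1) follows from Markov's inequality at each integer $r\ge n$, with threshold $e^{-(r+1)^2/4}$. By Slepian's inequality, a neuron is inactive on every $e$ with probability at most $2^{-N}$, so Markov's inequality with threshold $2^{-N/2}$ gives (I2). Hoeffding's inequality gives (I3). The rest of the proof is deterministic.

Initially $|f_u|\le2n$ and $\|\rho\|_1\le0.6E$. Diagonal dominance and \eqref{eq:rho} give $\frac d{dt}\|\rho\|_1\le-\frac12\sum_uF_u$. Hence $\|\rho\|_1$ is non-increasing, and
\begin{equation}\label{eq:apriori}
\|\rho\|_1\le E,\qquad\|\dot h_i\|_\infty\le E,\qquad\int_0^\infty\sum_uF_u\,dt\le2E.
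\end{equation}

\subsection{The initial phase}
Let $t^\star\in(0,\infty]$ be the first time at which a residual of positive level vanishes, and let $t_0=E^{10}$.

\begin{lemma}\label{lem:init}
\emph{(a)} For $t<t^\star$ we have $\rho_0<0<\rho_e$. For $1\le t<t^\star$, the positive neurons outside $\Bc_0$ have $h_{iu}<0$ on all positive levels. Moreover $t^\star>E^{20}$, and $f_u\le2n+1$ on the positive levels for $t\le E^{20}$. If $m<2^{n/5}$, this last bound holds for all $t$.

Suppose now that $m\ge2^{n/5}$.

\emph{(b)} For $t<t^\star$, each $i\in\Nc$ is active on the hub and has $\min_uh_{iu}\ge-n^4\beta\gamma Y_1$.

\emph{(c)} Each $P_e$ stays active on $e$ for as long as $\Nc$ is active on the hub and the positive neurons outside $\Bc_0$ keep $h_{iu}<0$ on the positive levels after time $1$.

\emph{(d)} On $[t_0-1,t_0]$ we have $|\rho_0|+\sum_e\rho_e\le E^{-7}$, and the negative neurons outside $\Bc_0$ are inactive on the positive levels.
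\end{lemma}

\begin{proof}
(a) While the stated signs hold, all off-diagonal terms in \eqref{eq:rho} increase $|\rho_0|$ and $\rho_e$. Both therefore have logarithmic derivative at least $-2$. So the signs persist up to $t^\star$, and $\rho_e\ge Y_0/2$ for $t\le1/4$. During this time a neuron of $P_e$ has $\dot h_{ie}\ge Y_0/2-\beta E\ge Y_0/3$.

Let $u$ have positive level. For $t\le n^{-3}$ we have $\rho_u\le Y_1+2n+\beta En^{-3}\le2Y_1$, so a neuron of $P_e$ has
\[
\dot h_{iu}\le3Y_1-\beta Y_0/2\le-nY_1/3.
\]
All these coordinates are negative by time $n^{-3}$. They stay negative, since $G_{uv}\rho_v<0$ for each $v$ of level $0$.

Write $f_u=f_u^+-f_u^-$ for the contributions of the two signs. Up to time $E^{20}$, the set $\Bc_0$ contributes at most $q_0(n+E^{21})+e^{-n^2/4}\le E^{-100}$ to $f_u^+$. The other neurons contribute at most $2n$, and nothing after time $n^{-3}$. Hence $t^\star>E^{20}$. If $m<2^{n/5}$, then $\Bc_0$ is empty and the same bound holds forever.

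(b) For a negative neuron, let $S_u=\int_0^t\alpha_{iu}\ge0$ for $u\ne0$, and let $A=\int_0^t|\alpha_{i0}|$. Then
\[
h_{iu}=h_{iu}(0)-S_u+\beta A-\sum_{v\ne0,u}G_{uv}S_v.
\]
Since $S_u$ grows only when $h_{iu}\ge0$, we get $\max_uS_u\le2(\hat cr_i+\beta A)$. For $i\in\Nc$ this gives $h_{i0}\ge\hat c+A-2n\beta(\hat cn+\beta A)>0$. Therefore $\frac d{dt}|\rho_0|\le-|\rho_0|/20+\beta\sum_vF_v$. By \eqref{eq:apriori}, every negative neuron has $A\le50\beta E=100n^2Y_1$, and hence $\|h_i\|_\infty\le4r_i+E$.

Apart from the hub's row and column, the positive off-diagonal entries of $G$ equal $\gamma$. So $\dot h_{iu}\ge-\gamma\sum_{v\ne0}\alpha_{iv}$ whenever $u\neq0$ and $h_{iu}<0$. For $i\in\Nc$ we obtain $h_{iu}\ge-n-2n\gamma(n+\beta A)\ge-n^4\beta\gamma Y_1$.

(c) At time $1/4$, the neurons of $P_e$ have $h_{ie}\ge Y_0/12$. Afterwards only level $0$ acts on them. Until the first of them is deactivated, $\eta_v\ge1/20$ on level $0$. By \eqref{eq:apriori}, $h_{ie}$ therefore loses at most $40\beta E=o(Y_0)$.

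(d) Let $\Lambda=|\rho_0|+\sum_e\rho_e+\sum_uf_u^-$, where $u$ ranges over the positive levels. By \eqref{eq:apriori}, $\sum_vF_v\le5E^{-9}$ at some time in $[1,t_0/2]$. At that time the neurons active on $u$ have mass at most $F_u$, so $f_u^-\le2EF_u+2Ee^{-n^2/4}$. Hence $\Lambda=O(E^{-8})$. The quantity $\|\rho\|_1=\Lambda+\sum_u(y_u-f_u^+)$ is non-increasing, so $\Lambda\le E^{-7}$ on $[t_0/2,t_0]$. On this interval, $\sum_u(h_{iu})_+$ decreases at rate at least $1$ for a negative neuron, as long as it is positive. Outside $\Bc_0$ it starts below $2nE$.
\end{proof}

Part (a) proves the theorem for $m<2^{n/5}$. From now on $m\ge2^{n/5}$.

\subsection{The stages}
For $j=1,\dots,k$, let $Q_j$ be the set of positive neurons that are active at time $t_{j-1}$ on some sample of level at least $j$. Let $p_j$ be its mass, and set
\[
T_j=1/p_j,\qquad t_j=T_j^{5/4},\qquad\Bc_j=\{i:r_i>T_j^{1/2}\},\qquad q_j=e^{-T_j/4}.
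\]
\emph{Stage $j$} is the interval $[t_{j-1},t_j]$. If $p_j=0$, it lasts forever and there is no further stage. We also put $T_0=1/p_0=E^{18}$. We will show by induction that $Q_j\subseteq\Bc_{j-1}$, which Lemma~\ref{lem:init} gives for $j=1$. Then $\Bc_j$ has mass at most $q_j$ by (I1), and
\begin{equation}\label{eq:growth}
T_1\ge2^{n/5}\ge E^{200},\qquad T_j\ge e^{T_{j-1}/4}\quad(j\ge2).
\end{equation}
In particular $t_{j-1}\le T_j^{1/2}$.

\paragraph{Late neurons.} At time $t$ in stage $j$, neuron $i$ is \emph{late} if $i\in\Bc_{j-1}$ and either $t<E^8\max(r_i,t_{j-1})$ or $i\in\Bc_j$. By (I1), the late neurons have mass at most
\[
q(t)=\begin{cases}q_{j-1}&t<E^8t_{j-1},\\ \exp\big(-\tfrac14\min(t^2E^{-16},T_j)\big)&t\ge E^8t_{j-1}.\end{cases}
\]

\paragraph{The reference flux.} The samples of level $0$ are \emph{closed} from time $t_0$ on. Any other sample is \emph{open} until the first time $t\ge t_0$ at which $\rho_u=n\gamma\omega$, and closed afterwards. Here $\omega$ is defined as follows. Put
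\[
\omega_0=E^{-5}e^{-t/T_0},\qquad\omega_l=p_l\rho_{a_l}\quad(l\ge1).
\]
Level $0$ \emph{runs} from $t_0$ until $\omega_0=\gamma\omega_1$. Level $l\ge1$ runs from $t_{l-1}$ until $a_l$ closes. Let $\omega$ be the sum of $\omega_l$ over the running levels, multiplied by the piecewise constant factor, initially $1$, that makes it continuous.

When level $l\ge1$ stops running, the removed term has relative size $O(p_l)$; for level $0$ it is $O(\gamma)$. When level $l+1$ starts, the added term is at most $Eq_l$, which has relative size $O(p_l)$ by \eqref{eq:omega} below. Hence the factor is always $1+o(1)$.

\begin{lemma}\label{lem:stage}
Throughout stage $j$:
\begin{itemize}
\item[(H1)] $|\rho_0|\le n\beta\omega$, and $|\rho_u|\le n\gamma\omega$ for every other closed sample.
\item[(H2)] The hub and the baits of levels below $j$ have negative residuals, and all blockers have positive residuals. Also $\rho_0\le-\beta\omega/n$ for $t\ge T_1^{1/2}$.
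\item[(H3)] The residuals of levels below $j$ have $\ell^1$-norm at most $E^{-3}$. We have $|f_u|\le1$ on the levels above $j$, and also on level $j$ for $t\le T_j^{3/4}$.
\item[(H4)] $\rho_{b_j}\le\gamma\rho_{a_j}$ while $b_j$ is open.
\item[(H5)] $Eq(t)\le\gamma^3p_{j-1}\omega$.
\end{itemize}
If $T_j<\infty$, then $\rho_{b_j}<0<\rho_{a_j}\le E^{-5}$ on $[t_j-1,t_j]$. If also $j<k$, then $Q_{j+1}\subseteq\Bc_j$.
\end{lemma}

Before proving the lemma, we deduce the theorem. Put $w_j=\tow_j(n/10)$. By \eqref{eq:growth}, $T_1\ge8w_1$, and inductively $T_j\ge w_j^2\ge8w_j$ for $j\ge2$. By Lemma~\ref{lem:init}(a) and (H3), we have $f_{a_k}\le2n+1$, and hence $\Lc\ge1$, up to time $T_k^{3/4}\ge w_k$. This holds forever if some $T_j$ is infinite. If none is, then $m\ge T_k>w_k$. Undoing the time change only lengthens these times, since $\hat c\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}
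We use induction on $j$, and the conclusions of the steps below are carried from each stage to the next. The statements hold at $t_{j-1}$ by the previous stage or Lemma~\ref{lem:init}, together with the estimates of Step 6. Within the stage we argue by continuity. We assume (H1)--(H5) up to some time, with the numerical bounds relaxed by a factor $2$, and recover them as stated, including the strict signs at the endpoint. The relevant scales are
\[
n^2\beta\gamma=n^{-25}\ \ll\ \beta^2/n=n^{-21}\ \ll\ n\beta^2=n^{-19}\ \ll\ \gamma=n^{-17}.
\]
By (H1), for $u\ne0$ the closed samples other than $u$ contribute $O(n\beta^2\omega)$ to $(G\alpha_i)_u$.

\paragraph{Step 1: Negative neurons.}
For a negative neuron, let $V$ be the sum of $(h_{iv})_+$ over the open samples. When $V>0$,
\[
\dot V\le-\tfrac12\sum_{v\text{ open}}\alpha_{iv}+O(n^2\beta^2\omega)<0,
\]
because open residuals are at least $n\gamma\omega$. So a negative neuron that is inactive on all open samples remains so. By induction this covers those outside $\Bc_{j-1}$, including $\Nc$.

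For the others, sum only over the levels at least $j$. By (H3), up to time $T_j^{3/4}$ this sum decreases at rate at least $1$ while positive, and it starts below $n(r_i+Et_{j-1})$. Step 5 will show that $a_{j-1}$, if $j\ge2$, closes before $T_j^{1/2}$, after which the first argument applies. Hence a negative neuron that is not late is inactive on all open samples of level at least $j$.

\paragraph{Step 2: The neurons of $\Nc$.}
For any neuron, let $\xi_i$ be the sum of the residuals of the open samples on which it is active. If $v$ is open and $h_{iv}=0$, then $(G\alpha_i)_v=0$. Diagonal dominance therefore gives
\begin{equation}\label{eq:slide}
\sum_{v\text{ open},\ h_{iv}=0}\alpha_{iv}=O(n^2\beta^2\omega+n\gamma\xi_i),
\end{equation}
and consequently
\begin{equation}\label{eq:force}
(G\alpha_i)_u=\alpha_{iu}+\beta\alpha_{i0}+O(n^2\beta\gamma\omega+\beta\xi_i)\qquad(u\ne0).
\end{equation}
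Let $i\in\Nc$, so that $\xi_i=0$. Up to time $T_1^{1/2}$ this neuron is active on the hub, by Lemma~\ref{lem:init}(b). From then on, (H2) gives $\dot h_{i0}\ge|\rho_0|-O(n^2\beta\gamma\omega)>0$, and \eqref{eq:force} gives
\begin{equation}\label{eq:press}
\dot h_{iu}\ge\beta^2\omega/(4n)\qquad\text{whenever }u\ne0\text{ and }\alpha_{iu}\le0.
\end{equation}
Step 5 will show that $\int\omega\ge Y_1/20$ between $T_1^{1/2}$ and the closing of $b_1$, using only times at which no bait is closed. Since $\beta^2/(80n)>n^4\beta\gamma$, Lemma~\ref{lem:init}(b) and \eqref{eq:press} imply
\begin{equation}\label{eq:nonneg}
h_{iu}\ge0\quad\text{for all }u\text{ and all }i\in\Nc,\text{ from the closing of }b_1\text{ on}.
\end{equation}
Using \eqref{eq:press} again, $\Nc$ is active on a closed bait at almost every time when its residual is negative. Thus $\eta_0\ge1/20$ always, and $\eta_b\ge1/20$ for a closed bait $b$ with $\rho_b<0$.

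Step 5 will also show that the residual of a closed bait is nonnegative for a time at most $3n$. It is $O(E^{-3})$ during that time. With \eqref{eq:apriori}, this gives
\begin{equation}\label{eq:tv}
\int\Big(|\rho_0|+\sum_{b\text{ a closed bait}}|\rho_b|\Big)dt\le41E.
\end{equation}
We add \eqref{eq:tv} to the continuity hypotheses, so that Step 3 may use it up to a factor $2$.

\paragraph{Step 3: Positive neurons.}
For a positive neuron, let $V$ be the sum of $(h_{iv})_+$ over the levels at least $j$. On $[t_{j-1}-1,T_j^{3/4}]$, the residuals of these levels are at least $n^2/2$, and
\begin{equation}\label{eq:V}
\dot V\ge\tfrac12\sum_{\text{level}(v)\ge j}\alpha_{iv}-O(E^{-3}),\qquad\alpha_{iv}\in\{0,\rho_v\}.
\end{equation}

Suppose that $i\notin Q_j$. By \eqref{eq:V}, $V$ and these $\alpha_{iv}$ vanish on $[t_{j-1}-1,t_{j-1}]$. The signs of the earlier residuals give $G_{uv}\rho_v<0$ for $\text{level}(v)<j\le\text{level}(u)$. At time $t_{j-1}$, the neuron is therefore either inactive everywhere, and so frozen, or has $h_{iu}<0$ on all levels at least $j$. By (H2), \emph{it never becomes active on these levels}, in this stage or a later one.

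Suppose that $i\in Q_j\setminus\Bc_j$, and put $R=r_i+Et_{j-1}$. By \eqref{eq:V}, $V$ stays positive. Using (H3) and the speed bound $E$, the following happen in turn.
\begin{enumerate}
\item The bait $b_j$ is positively correlated with every sample of level at least $j$. So $\dot h_{ib_j}\ge\gamma n^2/4\ge1/E$, and $b_j$ becomes active within time $ER$.
\item Then $\dot h_{ia_j}\ge\gamma^2Y_j/8-4\gamma^3Y_j-O(E^{-3})\ge1/E$. So $a_j$ becomes active within a further time $2E^3R$.
\item Then $\dot h_{iu}=(1+o(1))G_{ua_j}\rho_{a_j}$ for $u\ne b_j$, and $\dot h_{ib_j}\ge1$. Within a further time $4E^4R$, each $h_{iu}$ has the sign of $G_{ua_j}$ and absolute value at least $E^2$.
\end{enumerate}
All this is completed by time $E^8\max(r_i,t_{j-1})\le T_j^{3/4}$. We then say that the neuron is \emph{settled at level $j$}. It is active exactly on $0,b_1,\dots,b_j,a_j$.

This pattern is permanent. The force from $a_j$ moves every coordinate away from zero, and by (H4) it dominates the force from $b_j$ while $b_j$ is open. The remaining forces move a coordinate by $O(E)$ in total, by \eqref{eq:tv}. In particular $Q_{j+1}\subseteq\Bc_j$.

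\paragraph{Step 4: The flux.}
Call a neuron a \emph{carrier} if it is settled at a running level. By Steps 1 and 3, any other neuron with $\xi_i>0$ is either late, or lies in $\Bc_{j-1}$ and has $a_{j-1}$ as its only active open sample. By (H5) and \eqref{eq:growth},
\begin{equation}\label{eq:err}
\Ei[\xi_i\one_{i\text{ not a carrier}}]=O(\gamma^3p_{j-1}\omega).
\end{equation}
The neurons settled at level $j$ have mass between $p_j-q(t)$ and $p_j$. For $1\le l<j$, those settled at level $l$ have mass $(1-o(1))p_l$. By (H4) and (H5), the carriers contribute at most $(1+o(1))\omega$ to the flux of the open samples, with equality once level $0$ has stopped running. By \eqref{eq:slide} and \eqref{eq:err}, all other neurons contribute $o(\gamma\omega)$. The closed samples have flux $o(\omega)$ by (H1).

It follows that $\sum_uF_u\le2\omega$ and $|\dot\rho_u|\le3\omega$. Hence
\begin{equation}\label{eq:slow}
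|\dot\omega|\le4p_l\omega,\qquad\text{where $l$ is the lowest running level}.
\end{equation}

\paragraph{Step 5: The residuals.}
We now verify the barriers in (H1), (H2) and (H4).

\emph{Size of the blockers' residuals.} Let $u=a_l$ with $1\le l<j$, and suppose that $\rho_u\ge n\gamma\omega/2$. Use \eqref{eq:rho} with $\theta_{iu}=\one_{h_{iu}>0}$. Neurons settled at other levels are inactive on $u$. Those settled at level $l$ have $(G\alpha_i)_u=(1+o(1))\rho_u$. By \eqref{eq:force}, any other neuron active on $u$ has $(G\alpha_i)_u\ge-O(\beta\xi_i)$. With \eqref{eq:err} and $p_l\ge p_{j-1}$, we get
\begin{equation}\label{eq:decay}
\dot\rho_u\le-\tfrac12p_l\rho_u.
\end{equation}
For $u=e$, the same argument and Lemma~\ref{lem:init}(c) give this with $1/5$ in place of $p_l$. If $u$ is closed, this rate exceeds the one in \eqref{eq:slow}. This proves (H1) for the blockers.

If $T_j<\infty$, then \eqref{eq:decay}, or the formula for $\omega_0$, shows that level $j-1$ stops running by time
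\[
t_{j-1}+2T_{j-1}\log T_j\le T_j^{1/2}-1.
\]
For the rest of the stage $\omega=(1+o(1))p_j\rho_{a_j}$, so $a_j$ stays open. By (H3), $b_j$ is open until $T_j^{3/4}$, and the higher levels are open throughout.

\emph{The hub.} All carriers are active on the hub. So \eqref{eq:rho} and Step 4 give
\[
\tfrac d{dt}|\rho_0|\le-\eta_0|\rho_0|+(1+o(1))\beta\omega,
\]
with equality once level $0$ has stopped running. Since $\eta_0\ge1/20$, the barrier $|\rho_0|=n\beta\omega$ cannot be crossed. In the case of equality, $\frac d{dt}|\rho_0|\ge\beta\omega/2$ whenever $|\rho_0|\le\beta\omega/n$. So the lower bound in (H2) is reached by time $T_1^{1/2}$ and then kept. Before that time, Lemma~\ref{lem:init}(a) gives the sign.

\emph{The baits.} Let $b$ be a closed bait, or let $b=b_j$ and $t\ge T_j^{1/2}$. All carriers are active on $b$, and $G_{bv}=\gamma$ for every other open $v$. Therefore
\begin{equation}\label{eq:bait}
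\dot\rho_b=-\eta_b\rho_b-(1+o(1))\gamma\omega.
\end{equation}
Thus $\dot\rho_b\le-\gamma\omega/2$ whenever $\rho_b\ge-\gamma\omega/4$. The residual of a closed bait becomes negative within time $3n$ and stays negative. It cannot cross $-n\gamma\omega$, because $\eta_b\ge1/20$ there. This proves (H1) and (H2) for the baits, and it completes the proof of \eqref{eq:tv}.

\emph{The current level.} For $t\ge T_j^{1/2}$, Step 4 gives $\dot\rho_{a_j}=-(1+o(1))\omega$. While $b_j$ is open, \eqref{eq:bait}, Step 4 and (H4) give
\[
(1-o(1))\gamma\omega\le-\dot\rho_{b_j}\le4\gamma\omega.
\]
At time $T_j^{1/2}$, the two residuals are within $1$ of $Y_j$ and $\gamma Y_j/4$. So the integral of $\omega$ from that time stays below $(1+o(1))Y_j/4$ while $b_j$ is open, and it is at least $Y_j/20$ when $b_j$ closes. In particular $\rho_{a_j}\ge Y_j/2$ until then. This proves (H4) and shows that $b_j$ closes by time $T_j$. Finally, $\dot\rho_{a_j}\le-p_j\rho_{a_j}/2$ gives $\rho_{a_j}\le E^{-5}$ on $[t_j-1,t_j]$.

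\emph{Sign of the blockers' residuals.} Open residuals are positive. Until $b_1$ closes, Lemma~\ref{lem:init}(a) covers the closed blockers. Afterwards, let $u$ be a closed blocker with $0\le\rho_u\le n^{-23}\omega$. Carriers have $h_{iu}<0$, whereas the neurons of $\Nc$ have $\theta_{iu}=1$ by \eqref{eq:nonneg}. Then \eqref{eq:rho}, \eqref{eq:force} and \eqref{eq:err} give
\[
\dot\rho_u\ge\tfrac1{20}\beta|\rho_0|-\rho_u-O(n^{-25}\omega)>0.
\]
So $\rho_u$ cannot reach zero. This completes (H2).

\paragraph{Step 6: The remaining bounds.}
By \eqref{eq:slow},
\begin{equation}\label{eq:omega}
\omega(t)\ge p_l\,e^{-4t/T_l}
\end{equation}
for $l=j-1$ throughout the stage, and for $l=j$ when $t\ge T_j^{1/2}$. There are three cases for (H5).
\begin{itemize}
\item If $t<E^8t_{j-1}$ and $j\ge2$, then $4t/T_{j-1}\le4E^8T_{j-1}^{1/4}=o(T_{j-1})$, while $q(t)=e^{-T_{j-1}/4}$. For $j=1$, we have $t/T_0\le1$ and $q(t)\le E^{-200}$.
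\item If $q(t)=\exp(-t^2E^{-16}/4)$, then $q(t)\le e^{-t}$, and we use $l=j-1$.
\item If $q(t)=e^{-T_j/4}$, we use $l=j$ and $t/T_j\le T_j^{1/4}$.
\end{itemize}
In each case (H5) follows.

By \eqref{eq:decay}, $\rho_{a_{j-1}}\le E^{-5}$ while $a_{j-1}$ is open. Hence $\omega\le E^{-4}$, and (H1) gives the first part of (H3). Only late neurons are active on the levels above $j$, so there
\[
|f_u|\le q(t)(n+Et)+e^{-n^2/4}=o(1).
\]
On level $j$, up to time $T_j^{3/4}$, the set $Q_j$ adds at most $p_j(n+ET_j^{3/4})+e^{-n^2/4}=o(1)$. This proves (H3) and the lemma. \qed

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
Here $C$ denotes absolute constants. After a further rescaling, we may assume that $I\preceq G\preceq\kappa I$, $y_{\min}=1$ and $h_i(0)\sim N(0,\varsigma^2G)$. The new time is $\hat c^2\lambda$ times the original one. Put $H^2=\Ei\|h_i\|^2$ and $\Dc=-\dot\Lc=\Ei[\alpha_i^\top G\alpha_i]$. Taking $\theta_{iu}=s_{iu}$ in \eqref{eq:rho} and using Cauchy--Schwarz,
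\begin{equation}\label{eq:three}
\sum_u|\rho_u\dot\rho_u|\le\sqrt\kappa\,\Dc,\qquad\sum_u|\rho_uf_u|\le H\sqrt\Dc,\qquad\dot H\le\sqrt{\kappa\Dc}.
\end{equation}

For a class of sets of VC dimension $v$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{v/m}$ \cite{ver}. Euclidean balls have $v=n+1$. By Markov's inequality, the following hold with probability at least $1-\delta$: $H(0)\le B^C$, $\|f(0)\|\le1$, and the mass of the $h_i(0)$ in every ball is within $B^C/\sqrt m$ of its Gaussian measure. We work on this event. Then $\|\rho\|\le2\Gamma$ and $\|\dot h_i\|\le2\kappa\Gamma$ at all times.

\begin{lemma}\label{lem:drop}
Let $\epsilon=c\,\kappa^{-5/2}\log^{-2}(2\Gamma)$, where $c$ is a small absolute constant. Suppose that $\|\rho(t_0)\|\ge1/2$, and let $K=\exp\big((B(1+t_0))^C\big)$. If $m\ge K$, then $\Lc^K\le(1-\epsilon)\Lc^{t_0}$.
\end{lemma}

Iterating the lemma at most $C\epsilon^{-1}\log(2\Gamma)$ times, we reach a time $\bar t$ with $\|\rho(\bar t)\|\le1/2$. Each iteration adds $O(1)$ to the height of the tower that bounds the time and the width.

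For $t\ge\bar t$ we have $|f_u|\ge1/2$, so \eqref{eq:three} gives $\sqrt\Dc\ge\|\rho\|/(2H)$. Consequently, while $\rho\ne0$,
\[
-\frac d{dt}\|\rho\|=\frac\Dc{\|\rho\|}\ge\frac{\sqrt\Dc}{2H}\ge\frac1{2\sqrt\kappa}\frac d{dt}\log H.
\]
Hence $H\le\bar H:=e^{\sqrt\kappa}H(\bar t)$, and $\dot\Lc\le-\Lc/(2\bar H^2)$. The theorem follows, since $M\ge2\max(\bar t,\bar H^2)$ when its constant is large enough. \qed

\subsection{Proof of Lemma~\ref{lem:drop}}
Let $\bar\rho=\rho(t_0)$ and $\ell=\|\bar\rho\|^2$. Suppose that the loss decreases by at most $\epsilon\ell$ on $[t_0,t_1]$. It suffices to show that $t_1<K$.

Choose $\vartheta=(B(1+t_0))^C$ larger than both $H(t_0)^2/(\epsilon\ell)$ and $200\kappa\Gamma t_0$. Put $\mathsf t=\vartheta+t-t_0$ and $\tau=\log(\mathsf t/\vartheta)$. Primes denote derivatives in $\tau$, and we may assume that $\tau\ge1$ at $t_1$.

\paragraph{Step 1: The residual varies little.}
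Let $d_u=\min(|\rho_u|,|f_u|)$, which is the distance from $\rho_u$ to $\{0,y_u\}$. For an interval $J$ of values of $\tau$, define
\[
\nu(J)=\int_J\sum_u\big(|\rho_u\rho_u'|+d_u^2\big)\,d\tau.
\]
By \eqref{eq:three} and Hardy's inequality,
\[
\int\|d\|^2d\tau\le\int_{t_0}^{t_1}\frac{H\sqrt\Dc}{\mathsf t}\,dt\le H(t_0)\sqrt{\epsilon\ell/\vartheta}+2\sqrt\kappa\,\epsilon\ell.
\]
So the total mass of $\nu$ is at most $\mu:=4\sqrt\kappa\,\epsilon\ell$.

Write $\rho=\chi+g$, where $\chi_u=y_u\psi(\rho_u/y_u)$ and $\psi(x)=\min(1,(3x-1)_+)$. Then $|g_u|\le d_u$ and $|y_u\chi_u'|\le9|\rho_u\rho_u'|$. Let $\Delta_J$ denote the increment over $J$. Since $|\Delta_J\chi_u|\le|y_u|$ and $|y_u|\ge1$,
\begin{equation}\label{eq:chi}
\|\Delta_J\chi\|^2\le9\nu(J),\qquad\int_J\|\chi'\|\le9\nu(J).
\end{equation}
Differentiating $\rho_u|\rho_u|$ shows that $\|\Delta_J\rho\|^2\le4\nu(J)$. As $\|d\|^2\le\mu$ somewhere in $[0,1]$, we also get $\|g(0)\|^2\le C\mu$.

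\paragraph{Step 2: Distant neurons.}
By the symmetry $(y,\varepsilon)\mapsto(-y,-\varepsilon)$, we may assume that $\|\bar\rho_+\|^2\ge\ell/2$. Consider the positive neurons initialized within $\vartheta/100$ of $\vartheta\bar\rho_+$. Their mass $p$ is at least $\exp(-(B\vartheta)^C)$ when $m\ge K$.

For one such neuron, put $z=h_i/\mathsf t$ and $w=G^{-1}z$, so that $w'=\alpha_i-w$. Define
\[
\Xi=\langle\bar\rho,z_+\rangle-\tfrac12w^\top Gw,\qquad\mathcal A(J)=\int_Jw'^\top Gw'\,d\tau,\qquad\Omega=\mathcal A+\nu.
\]
Since $\|z(0)-\bar\rho_+\|\le1/50$ and $\ell\ge1/4$, we have $\Xi(0)\ge\ell/8$. The chain rule gives
\begin{equation}\label{eq:xi}
\Xi(\tau)-\Xi(0)=\mathcal A([0,\tau])-\mathcal W,\qquad\mathcal W=\int_0^\tau\langle\rho-\bar\rho,(z_+)'\rangle.
\end{equation}

\paragraph{Step 3: Displacement is controlled by $\Omega$.}
We claim that for every interval $J$, whatever its length,
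\begin{equation}\label{eq:var}
\|\Delta_Jz\|\le C\kappa\sqrt{\Omega(J)}.
\end{equation}
If $|J|\le2$, this is Cauchy--Schwarz. Otherwise, we may move each endpoint inwards by at most $1$, to a time at which the equation holds and $\|w'\|^2+\|d\|^2\le\Omega(J)$. Let $\Delta$ denote the increment between these two times.

Suppose that $y_u>0$. If $\rho_u>0$, then $s_{iu}\in\{0,1\}$, and otherwise $|\alpha_{iu}|\le d_u$. In both cases $\operatorname{dist}(w_u,\{0,y_u\})\le|w_u'|+d_u$. The integral of $\operatorname{dist}(\cdot,\{0,y_u\})$ over an interval of length $x$ is at least $x^2/8$. As in the Modica--Mortola argument \cite{mm}, we obtain
\[
|\Delta w_u|^2\le8\int_J(|w_u'|+d_u)|w_u'|.
\]
So these coordinates contribute at most $C\sqrt{\Omega(J)}\,\|\Delta z\|$ to $\langle\Delta w,\Delta z\rangle$.

Suppose that $y_u<0$. At the two endpoints, $w_u=\chi_us_{iu}+g_us_{iu}-w_u'$. Since $\chi_u\le0$ and $\Delta s_{iu}\Delta z_u\ge0$, we have $\Delta(\chi_us_{iu})\Delta z_u\le|\Delta\chi_u||\Delta z_u|$. By \eqref{eq:chi}, these coordinates satisfy the same bound. Now $\|\Delta z\|^2\le\kappa\langle\Delta w,\Delta z\rangle$ proves \eqref{eq:var}.

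\paragraph{Step 4: Bounding $\mathcal W$.}
Abbreviate $\Omega=\Omega([0,\tau])$, and decompose $\rho-\bar\rho=(\chi-\chi(0))+g-g(0)$. By Cauchy--Schwarz and \eqref{eq:var}, the last two terms contribute at most $C\kappa\sqrt{\mu\Omega}$ to $|\mathcal W|$.

For the first term we use dyadic refinement, as for Young integrals \cite{young}. Take nested partitions of $[0,\tau]$ into $2^q$ intervals of equal $\Omega$-mass. Let $S_q$ be the left-endpoint Riemann sum of $\int\langle\chi-\chi(0),dz_+\rangle$, so that $S_0=0$. The difference $S_{q+1}-S_q$ is the sum of $\langle\Delta_{J^-}\chi,\Delta_{J^+}z_+\rangle$, where $J^-$ and $J^+$ are the two halves of each interval. By \eqref{eq:chi}, \eqref{eq:var} and Cauchy--Schwarz,
\[
|S_{q+1}-S_q|\le C\kappa\sqrt{\mu\Omega}.
\]
Integrating by parts on each interval, the integral differs from $S_q$ by at most
\[
\sum_J\Big(\int_J\|\chi'\|\Big)\,C\kappa\sqrt{2^{-q}\Omega}\le C\kappa\mu\sqrt{2^{-q}\Omega}.
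\]
Take $q=\lceil2\log_2(2\Gamma)\rceil$, so that $2^q\ge\mu$. Since $\Omega\le\mathcal A([0,\tau])+\mu$, we find
\[
|\mathcal W|\le C\kappa\log(2\Gamma)\sqrt{\mu\Omega}\le\mathcal A([0,\tau])+C\kappa^2\log^2(2\Gamma)\,\mu.
\]

\paragraph{Step 5: Conclusion.}
For small $c$, \eqref{eq:xi} now gives $\Xi(\tau)\ge\ell/16$. Hence $\|z\|\ge\sqrt\ell/16\ge1/32$ at time $t_1$, for each of the chosen neurons. With \eqref{eq:three}, at that time
\[
p\,\mathsf t^2/32^2\le H(t_1)^2\le\big(H(t_0)+\sqrt{\kappa\epsilon\ell\,\mathsf t}\big)^2\le4\kappa\epsilon\ell\,\mathsf t.
\]
Therefore $t_1-t_0\le C\kappa\Gamma^2/p$, and so $t_1<K$. \qed

\end{document}
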